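# Local Transformations Are Sound for Almost-Sure Innermost Termination in All Contexts iff They Are Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kassing, Dollase, and Giesl adapted the transformations of the dependency pair framework to almost-sure innermost termination (iAST) of probabilistic term rewriting. Some transformations needed new side conditions, and narrowing was abandoned as unsound. We determine exactly which transformations of an unannotated subterm of a right-hand side are sound in every extension of the given rules by new functions. They are those whose result simulates the original term, in the sense of an approximate probabilistic forward simulation. The given rules may be overlapping, non-linear, and non-terminating. As a consequence, we prove the conjecture that the rewriting processor does not need non-erasing rules. For rational probabilities, the criterion is decidable on terminating ground terms, but undecidable even when all function symbols are constants. We also show that narrowing at all positions is sound for annotated dependency pairs flagged as non-usable, and that this restriction cannot be dropped.

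## 1 Introduction

Termination provers for term rewriting rarely analyze a system in the form in which it is given. The dependency pair framework [1, 10] first instantiates, rewrites, and narrows right-hand sides, until a simple ordering suffices. These steps are justified by reachability: the transformed term must still reach the relevant results of the original one.

For probabilistic term rewrite systems (PTRSs) [3, 4], Kassing, Dollase, and Giesl [14] introduced *annotated dependency pairs* (ADPs) to prove almost-sure innermost termination (iAST). This line of work now also covers full rewriting [16], expected complexity [18], and non-termination [17]. Transformations raised the number of benchmarks solved in [14] from 54 to 77. However, reachability no longer justifies them. The rewriting processor of [14] needs non-overlapping usable rules and, in its main case, a linear and non-erasing rule. Non-erasingness is conjectured there to be unnecessary. Narrowing is replaced by a weaker instantiation because of a counterexample. This leaves open what a sound transformation has to preserve.

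We answer this question for *local* transformations. They replace an unannotated subterm of a right-hand side by a distribution of terms, possibly after a case analysis.

- A local transformation is sound in all extensions of the given rules by new functions iff its result *simulates* the original term (Thm. 8). For plain PTRSs, the same relation characterizes when one call to an iAST subsystem can be soundly replaced by another in every program that uses the subsystem (Cor. 9). Having the same possible distributions of results is not enough.
- The conjecture of [14] holds. Moreover, the usable rules may overlap, provided that none overlaps into the rule being applied (Thm. 10).
- Narrowing at all positions is sound for ADPs with the flag false, but not for all ADPs (Thm. 12 and Ex. 13).
- For rational probabilities, the criterion is decidable on terminating ground terms. It is undecidable already for rules that contain only constants (Thm. 14).

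Probabilistic forward simulation is due to Segala [21]. Simulations of this kind characterize contextual and testing preorders of probabilistic processes [5, 6, 13, 19], and these results are the closest to ours. Forward simulation plays a similar role for concurrent objects in randomized programs [2, 12]. In all these settings, the context interacts with the component through visible actions. In innermost rewriting, a context sees only the final normal form of a subterm, and we observe only whether the whole system is iAST. We show that the free choice between parallel redexes, whose effect on iAST was noticed in [14, 15], already makes simulation necessary. Our use of convex separation follows the idea of [7]. Turning a numerical threshold into an almost-sure termination question by a branching process is an idea from [8]. The reduction from probabilistic automata in Thm. 14 is in the spirit of [9].

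Sect. 2 recalls the ADP framework. Sect. 3 presents the criterion, and Sect. 4 applies it to rewriting and narrowing. Sect. 5 treats decidability, and Sect. 6 concludes. All proofs are in App. A.

## 2 The ADP Framework

We consider first-order terms over a finite signature $\Sigma$. A *multi-distribution* $\{p_1:r_1,\dots,p_k:r_k\}$ is a finite multiset with all $p_j>0$ and $\sum_j p_j=1$. We write $r$ for $\{1:r\}$. A *PTRS* is a finite set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$, where $\ell$ is not a variable and $\mathcal V(r_j)\subseteq\mathcal V(\ell)$. The roots of left-hand sides are the *defined* symbols. NF is the set of normal forms, and ANF is the set of terms whose proper subterms are in NF. A step is *innermost* if its redex is in ANF. A PTRS is *iAST* if infinite runs have probability 0 for every start term and every way of choosing innermost steps.

The following notions are from [14]. In an *annotated term*, occurrences of defined symbols $\mathsf f$ may be marked as $\mathsf f^\#$, also written $\mathsf F$. The map $\flat$ removes all annotations. An *ADP* $\ell\to\{p_1:r_1,\dots,p_k:r_k\}^m$ is a rule with annotated right-hand sides and a flag $m\in\{\mathsf{true},\mathsf{false}\}$. An *ADP problem* $\mathcal P$ is a finite set of ADPs. NF and ANF refer to all its left-hand sides and ignore annotations.

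If $\flat(u|_\pi)=\ell\sigma\in\mathrm{ANF}$, then there is a step $u\hookrightarrow\{p_1:u_1,\dots,p_k:u_k\}$ as follows.

- If $\pi$ is annotated, then $u_j=u[r_j\sigma]_\pi$. We call this a *p-step*.
- Otherwise, $u_j=u[\flat(r_j)\sigma]_\pi$. We call this an *r-step*.
- In both cases, if $m=\mathsf{false}$, then the annotations strictly above $\pi$ are removed as well.

A *chain tree* is a tree of such steps in which every infinite path has infinitely many p-steps. Its leaves need not be normal forms. The problem $\mathcal P$ is *iAST* if the leaves of every chain tree have total probability 1. A PTRS is iAST iff the ADP problem with all defined symbols annotated and all flags true is iAST [14]. Passing from $\mathcal P$ to $\mathcal P'$ is *sound* if iAST of $\mathcal P'$ implies iAST of $\mathcal P$.

The *usable rules* of a term are the ADPs with flag true for its symbols and, recursively, for the symbols in their right-hand sides. The framework assigns the flag false to ADPs that are not usable below any annotation.

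The *rewriting processor* picks an unannotated redex $s$ in a right-hand side of an ADP $\alpha$ and rewrites it with an ADP whose flag is true. This step need not be innermost. The processor keeps $\flat(\alpha)$ as an additional ADP.

**Theorem 1 (Rewriting Processor [14]).** *The rewriting processor is sound if the usable rules of $s$ are non-overlapping and one of the following holds:*

1. *The applied rule is linear and non-erasing.*
2. *All usable rules of $s$ have a single outcome.*
3. *The term $s$ is ground and the step is innermost.*

*Example 2 (from [14]).* Consider $\mathsf f(\mathsf b_i,\mathsf d_i)\to\mathsf F(\mathsf a,\mathsf e)^{\mathsf{false}}$ and $\mathsf e\to\mathsf d_i^{\,\mathsf{true}}$ for $i=1,2$, together with $\mathsf a\to\{\frac12:\mathsf b_1,\frac12:\mathsf b_2\}^{\mathsf{true}}$. This problem is not iAST, because the result of $\mathsf e$ can be chosen after that of $\mathsf a$ is known. It becomes iAST if $\mathsf e$ is narrowed to $\mathsf d_1$ and to $\mathsf d_2$ in the right-hand sides.

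## 3 Local Transformations and Simulation

The next definition covers rewriting and narrowing of an unannotated subterm. It also allows replacements that are not derived from the rules at all.

**Definition 3 (Local Transformation).** A *local transformation* $\mathcal T$ of an unannotated term $s$ is a finite set of *cases* $s\delta\mapsto\{q_1:e_1,\dots,q_n:e_n\}$. Here, $\delta$ is a substitution on $\mathcal V(s)$, and the $e_i$ are unannotated terms with $\mathcal V(e_i)\subseteq\mathcal V(s\delta)$.

It applies to any ADP $\alpha=\ell\to\{p_1:r_1,\dots,p_k:r_k\}^m$ with $r_j|_\tau=s$. After renaming the cases apart from $\alpha$, it replaces $\alpha$ by $\flat(\alpha)$ and, for each case, the ADP
$$\ell\delta\to\bigl(\{p_h:r_h\delta\mid h\ne j\}\cup\{p_jq_i:(r_j\delta)[e_i]_\tau\mid 1\le i\le n\}\bigr)^m .$$

A *normal instance* of $s$ is a term $t=s\sigma$ with $x\sigma\in\mathrm{NF}$ for all $x\in\mathcal V(s)$. We set $\mathcal T(t)=\{\mu\gamma\mid (s\delta\mapsto\mu)\in\mathcal T,\ s\delta\gamma=t\}$.

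A transformation can be sound on one particular problem by accident, for instance because that problem is iAST. Conditions like those of Thm. 1 guarantee soundness wherever $s$ occurs. We formalize this as follows.

**Definition 4 (Universal Soundness).** Let $\mathcal P$ and $\mathcal T$ be over $\Sigma$. An *extension* of $\mathcal P$ is obtained by changing annotations, adding function symbols, and adding finitely many ADPs whose left-hand sides have roots outside $\Sigma$. We call $\mathcal T$ *universally sound* for $\mathcal P$ if every application of $\mathcal T$ in every extension of $\mathcal P$ is sound.

Note that $\mathcal P$ is an extension of itself. One might expect that it suffices to preserve the distributions of normal forms that $s$ can produce. This is false.

*Example 5.* Consider the following rules, for $i=1,2$:
$$\mathsf{late}\to\{\tfrac12:\mathsf a,\tfrac12:\mathsf e\}\qquad \mathsf e\to\mathsf d_i\qquad \mathsf{early}\to\{\tfrac12:\mathsf a,\tfrac12:\mathsf d_i\}$$
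The terms $\mathsf{late}$ and $\mathsf{early}$ have the same possible result distributions. Now add:
$$\mathsf k\to\mathsf f(\mathsf{late},\mathsf{ask})\qquad \mathsf{ask}\to\mathsf b\qquad \mathsf{ask}\to\{\tfrac12:\mathsf c_1,\tfrac12:\mathsf c_2\}\qquad \mathsf f(\mathsf a,\mathsf b)\to\mathsf k\qquad \mathsf f(\mathsf d_i,\mathsf c_i)\to\mathsf k$$
We can always return to $\mathsf k$. First rewrite $\mathsf{late}$ once. On outcome $\mathsf a$, choose $\mathsf b$. On outcome $\mathsf e$, draw $\mathsf c_i$ and then choose $\mathsf d_i$. If $\mathsf{late}$ is replaced by $\mathsf{early}$ in the $\mathsf k$-rule, then each round returns to $\mathsf k$ with probability at most $3/4$, and the PTRS is iAST.

So the replacement must reveal its random outcomes as early as the original term does, and keep its choices open as long. To express this, we write $t\to\Delta$ for a step of an unannotated term with an ADP whose flag is true.

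From now on, a *distribution* is a finitely supported probability distribution on unannotated terms. Terms and multi-distributions are also read as distributions. Let $\Rightarrow$ be the least reflexive and transitive relation with
$$\Theta\Rightarrow\Theta+c\cdot(\Delta-t)\qquad\text{whenever } t\to\Delta \text{ and } 0\le c\le\Theta(t).$$
Such a move rewrites a portion $c$ of the mass on $t$.

**Definition 6 (Simulation).** The *loss* $d_n(t,\Theta)\in[0,1]$ is defined as follows. If $t\in\mathrm{NF}$, then for all $n$,
$$d_n(t,\Theta)=\inf\{1-\Theta'(t)\mid\Theta\Rightarrow\Theta'\}.$$
Otherwise, $d_0(t,\Theta)=0$ and
$$d_{n+1}(t,\Theta)=\max_{t\to\{p_1:t_1,\dots,p_k:t_k\}}\ \inf\Bigl\{\sum_j p_j\,d_n(t_j,\Theta_j)\Bigm|\Theta\Rightarrow\sum_j p_j\Theta_j\Bigr\},$$
where the $\Theta_j$ are distributions and $\max\emptyset=0$. We say that $\Theta$ *simulates* $t$, written $t\preceq\Theta$, if $d_n(t,\Theta)=0$ for all $n$.

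Thus, each step of $t$ is answered by advancing $\Theta$ and splitting it into one part per outcome. In Ex. 5, we have $\mathsf{early}\preceq\mathsf{late}$ but $\mathsf{late}\not\preceq\mathsf{early}$. Forward simulations in the usual exact sense give a proof method.

**Lemma 7 (Exact Simulations).** *Let $Z$ be a set of pairs $(t,\Theta)$, each of which satisfies:*

- *If $t\in\mathrm{NF}$, then $\Theta\Rightarrow t$.*
- *If $t\to\{p_1:t_1,\dots,p_k:t_k\}$, then $\Theta\Rightarrow\sum_j p_j\Theta_j$ for some $\Theta_j$ with $(t_j,\Theta_j)\in Z$.*

*Then $t\preceq\Theta_0$ whenever $\Theta_0\Rightarrow\Theta$ and $(t,\Theta)\in Z$.*

Our main result makes no assumption on $\mathcal P$.

**Theorem 8 (Simulation Criterion).** *A local transformation $\mathcal T$ of $s$ is universally sound for an ADP problem $\mathcal P$ iff, for every normal instance $t$ of $s$, some convex combination $\Theta$ of the distributions in $\mathcal T(t)$ satisfies $t\preceq\Theta$.*

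For necessity, we generalize $\mathsf{ask}$ from Ex. 5 to finite *tests* that run in parallel with $t$. The choices of a test make the evaluation strategy announce what it has seen of $t$. Its random steps pose challenges that $t$ must still be able to meet. If simulation fails, then $t$ passes some test with higher probability than its replacements. We then let each success start new calls, at a rate whose mean lies above 1 before the transformation and below 1 after it.

The criterion can also be stated without ADPs. Here, $\preceq$ refers to the rules of $\mathcal U$, all with flag true.

**Corollary 9 (Replacing Calls in PTRSs).** *Let $\mathcal U$ be an iAST PTRS over $\Sigma$, and let $s,s'$ be terms over $\Sigma$ with $\mathcal V(s')\subseteq\mathcal V(s)$. The following are equivalent:*

1. *Whenever $\mathcal R$ extends $\mathcal U$ by rules whose left-hand sides have roots outside $\Sigma$, and $\mathcal R'$ results from replacing an occurrence of $s$ by $s'$ in a right-hand side of an added rule, iAST of $\mathcal R'$ implies iAST of $\mathcal R$.*
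2. *We have $s\sigma\preceq s'\sigma$ for every normal instance $s\sigma$.*

## 4 Rewriting and Narrowing ADPs

Call a term *determinate* if each of its normal instances $t$ either reaches no normal form via $\to$, or reaches exactly one normal form $v$ and satisfies $t\Rightarrow v$. Terms without defined symbols and ground normal forms are determinate. So are terms whose usable rules are non-overlapping and have a single outcome, since distinct innermost steps then commute.

**Theorem 10 (Improved Rewriting Processor).** *Let the rewriting processor rewrite $s=\ell\theta$ with $\rho=\ell\to\{q_1:r_1,\dots,q_n:r_n\}^{\mathsf{true}}$. This is universally sound if both of the following hold:*

1. *No renamed left-hand side of an ADP with flag true unifies with a non-variable subterm of $\ell$, except for $\rho$ itself (up to annotations) at the root.*
2. *If $x$ occurs more than once in $\ell$ or more than once in some $r_i$, then $x\theta$ is determinate.*

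All three cases of Thm. 1 satisfy these conditions. The first does so without using non-erasingness, which proves the conjecture in [14, App. A]. Thm. 10 also allows steps like $\mathsf{if}(\mathsf{tt},\mathsf e,\mathsf a)\mapsto\mathsf e$ with the rule $\mathsf{if}(\mathsf{tt},x,y)\to x$, where $\mathsf e$ and $\mathsf a$ are as in Ex. 2. This step erases a random argument and has overlapping usable rules.

In contrast, resolving a choice in advance is universally sound only if one alternative is already as good as the whole choice.

**Corollary 11 (Case Splits).** *Suppose that $t\Rightarrow\nu$ for all normal instances $t$ of $s$ and all $\nu\in\mathcal T(t)$. Then $\mathcal T$ is universally sound iff every such $t$ is simulated by a single $\nu\in\mathcal T(t)$.*

A useful narrowing processor must therefore take the context into account. It suffices to inspect the flag and to narrow at *all* positions of the chosen right-hand side, as in the non-probabilistic setting [1]. These positions may be annotated.

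**Theorem 12 (Narrowing Processor).** *Let $\alpha=\ell\to\{p_1:r_1,\dots,p_k:r_k\}^{\mathsf{false}}\in\mathcal P$ and fix $j$. Consider every non-variable position $\tau$ of $r_j$ and every renamed ADP of $\mathcal P$ whose left-hand side $\ell'$ unifies with $\flat(r_j|_\tau)$, with an mgu $\delta$ such that $\ell\delta,\ell'\delta\in\mathrm{ANF}$. Let $r_j\delta\hookrightarrow\{q_1:e_1,\dots,q_n:e_n\}$ be the corresponding step, and form*
$$\ell\delta\to\bigl(\{p_h:r_h\delta\mid h\neq j\}\cup\{p_jq_i:e_i\mid 1\le i\le n\}\bigr)^{\mathsf{false}}.$$
*It is sound to replace $\alpha$ by all these ADPs together with the variant of $\alpha$ that has $\flat(r_j)$ in place of $r_j$.*

In Ex. 2, this processor also produces the right-hand side $\{\frac12:\mathsf F(\mathsf b_1,\mathsf e),\frac12:\mathsf F(\mathsf b_2,\mathsf e)\}$, so non-termination is retained. The next example shows that the condition on the flag is needed.

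*Example 13.* Take the $\mathsf{ask}$-rules of Ex. 5 and the following ADPs, for $i=1,2$ and with all flags true:
$$\mathsf k\to\mathsf F(\mathsf G,\mathsf{ask})\qquad \mathsf g\to\{\tfrac12:\mathsf a,\tfrac12:\mathsf E\}\qquad \mathsf e\to\mathsf h_i(\mathsf K)\qquad \mathsf h_i(x)\to\mathsf d_i$$
$$\mathsf f(\mathsf a,\mathsf b)\to\{\tfrac35:\mathsf K,\tfrac25:\mathsf a\}\qquad \mathsf f(\mathsf d_i,\mathsf c_i)\to\{\tfrac35:\mathsf K,\tfrac25:\mathsf a\}$$
The strategy of Ex. 5 traverses a Galton–Watson tree of $\mathsf K$-calls with mean offspring $\frac12+\frac35>1$. So the problem is not iAST.

Narrowing $\mathsf E$ replaces the $\mathsf g$-ADP by $\mathsf g\to\{\frac12:\mathsf a,\frac12:\mathsf h_i(\mathsf K)\}$ and $\mathsf g\to\{\frac12:\mathsf a,\frac12:\mathsf e\}$. If $\mathsf G$ is rewritten before $\mathsf{ask}$, then the expected number of new annotated $\mathsf K$-calls is at most $\frac12+\frac35\cdot\frac34=\frac{19}{20}$ or $\frac35$, respectively. If $\mathsf{ask}$ is rewritten first, then it is at most $\frac12+\frac35\cdot\frac12$. Hence, the expected number of p-steps is finite, and the new problem is iAST.

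## 5 Deciding Soundness

When all evaluations are finite, the criterion becomes a linear program. Cycles make it undecidable, even if only finitely many terms are reachable.

**Theorem 14 (Decidability).** *Assume that all probabilities are rational.*

1. *Universal soundness is decidable if $s$ is ground and neither $s$ nor a term occurring in $\mathcal T(s)$ starts an infinite $\to$-path.*
2. *Universal soundness of a single case $s\mapsto s'$ is undecidable, even if $\Sigma$ contains only constants, all flags are true, and every step yields a normal form with probability at least $1/2$.*

The systems in the second part are iAST. So the property in Cor. 9 is undecidable already when $\mathcal U$ is a finite Markov decision process.

## 6 Conclusion

We showed that simulation is both sufficient and necessary for a local transformation to be sound in all extensions. Hence, every context-independent soundness condition for such transformations is an instance of Thm. 8. This settles the conjecture on erasing rules and explains the failure of narrowing in Ex. 2. The same proof method yields a sound narrowing processor for ADPs with the flag false.

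The exact criterion concerns soundness, unannotated subterms, and innermost evaluation. Corresponding criteria for completeness, annotated subterms, and full rewriting remain open. We have not implemented the new processors.

## A Proofs

We write $\langle\Theta,f\rangle=\sum_t\Theta(t)f(t)$, and likewise for multi-distributions and finite measures.

### A.1 Survival Probabilities

A *scheduler* chooses the next step or stops, based on the history and on private random numbers. A run *survives* if it has infinitely many p-steps. Let $W_{\mathcal P}(u)$, or just $W(u)$, be the supremum of the survival probabilities from $u$ over all schedulers.

We have $W(u)=0$ if $u$ is a normal form or has no annotations. Survival does not depend on a finite prefix, and each term has finitely many steps. Therefore,
$$W(u)=\max_{u\hookrightarrow\Delta}\langle\Delta,W\rangle\qquad\text{if } u\notin\mathrm{NF}.\tag{1}$$

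The first lemma uses a cutting argument like the one in [14].

**Lemma 15 (Survival).** *$\mathcal P$ is iAST iff $W_{\mathcal P}(u)=0$ for all $u$.*

*Proof.* A chain tree is a scheduler whose infinite runs all survive. This gives "if".

Conversely, suppose that some scheduler survives with positive probability. By Fubini's theorem, we can fix its private random numbers so that it survives with probability $c>0$. For each $n\ge1$, choose $N_n$ such that the surviving runs with fewer than $n$ p-steps among their first $N_n$ steps have probability at most $c/2^{n+1}$. Stop a run at time $N_n$ if it has made fewer than $n$ p-steps. The result is a chain tree whose infinite paths have probability at least $c/2$. ∎

The next lemma reduces soundness to an inequality about a single step. Both sides refer to the *old* problem.

**Lemma 16 (One-Step Lemma).** *Suppose that every r-step of $\mathcal P$ is an r-step of $\mathcal P'$. Suppose also that for every p-step $u\hookrightarrow\Delta$ of $\mathcal P$, there is a p-step $u\hookrightarrow\Delta'$ of $\mathcal P'$ with $\langle\Delta',W_{\mathcal P}\rangle\ge\langle\Delta,W_{\mathcal P}\rangle$. Then $W_{\mathcal P'}\ge W_{\mathcal P}$.*

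*Proof.* Let $W=W_{\mathcal P}$. A *phase with error $\eta$* from $u$ follows a $\mathcal P$-scheduler that survives with probability at least $W(u)-\eta$, until this scheduler selects its first p-step, with result $\Delta$. The phase then performs the corresponding step of $\mathcal P'$ and is complete. Given the history up to this selection, the original scheduler survives with probability at most $\langle\Delta,W\rangle$. So the expected value of $W$ after the phase is at least $W(u)-\eta$, where an incomplete phase counts as 0.

Now concatenate phases with errors $\varepsilon/2,\varepsilon/4,\dots$. As $W\le1$, the first $n$ phases are completed with probability at least $W(u)-\varepsilon$, for every $n$. These events decrease, and runs in their intersection survive. ∎

For an annotated context $C$, let $w_C$ be the product of $1-W(u)$ over the maximal subterms $u$ of $C$ that are parallel to the hole.

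**Lemma 17 (Product Lemma).** *We have $1-W(C[u])\le w_C\,(1-W(u))$, with equality if no symbol above the hole is annotated.*

*Proof.* By induction on $C$, it suffices to consider a term $u$ with arguments $u_1,\dots,u_k$. We show $1-W(u)\le\prod_i(1-W(u_i))$, with equality if the root is unannotated. For the inequality, interleave independent, nearly optimal schedulers for the arguments fairly.

Now let the root be unannotated and fix a scheduler. A root step leaves no annotation, so we may assume that it never occurs. Survival is then the union of the events $E_i$ that argument $i$ has infinitely many p-steps. Let $u_i^n$ be this argument at time $n$, kept constant after the run stops.

The steps in argument $i$ are governed by a scheduler for that argument, with the outcomes in the other arguments serving as private randomness. So the conditional probability of $E_i$ at time $n$ is at most $W(u_i^n)$. By Lévy's zero-one law, $W(u_i^n)$ tends to 1 almost surely on $E_i$.

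By (1), $M_n=\prod_i(1-W(u_i^n))$ is a submartingale with values in $[0,1]$. It tends to 0 on almost all surviving runs. Hence, $M_0\le\lim_n\mathbb E[M_n]\le\Pr(\text{no survival})$. ∎

### A.2 Simulation Is Sufficient

*Proof of Lemma 7.* Induction on $n$ gives $d_n(t,\Theta)=0$ for all $(t,\Theta)\in Z$. By transitivity of $\Rightarrow$, we have $d_n(t,\Theta_0)\le d_n(t,\Theta)$. ∎

**Lemma 18 (Replacement).** *Let $C$ be an annotated context and $W_C(t)=W(C[t])$. If $t\preceq\Theta$, then $W_C(t)\le\langle\Theta,W_C\rangle$.*

*Proof.* In a run from $C[t]$, call the hole *open* until its content is a normal form or a step with flag false is made in it. While it is open, no step takes place strictly above it, and all steps in it are r-steps. Let $W_n(C,t)$ be the supremum of the survival probabilities over schedulers that make at most $n$ steps with flag true in the open hole.

First, we have $W_C(t)=\sup_nW_n(C,t)$. Indeed, modify a given scheduler from its $(n+1)$-st such step onwards. It now only simulates the steps in the hole with private randomness, still performs the parallel steps, and stops if the simulated hole closes. The survival probability decreases by at most the probability that the hole closes after more than $n$ steps with flag true. This tends to 0.

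So it suffices to prove, for all $C$, $t$, and $\Theta$,
$$W_n(C,t)\le\langle\Theta,W_C\rangle+d_n(t,\Theta).\tag{2}$$
By (1), $\Theta\Rightarrow\Theta'$ implies $\langle\Theta',W_C\rangle\le\langle\Theta,W_C\rangle$. For $t\in\mathrm{NF}$, this gives (2), because $\langle\Theta',W_C\rangle\ge\Theta'(t)W_C(t)\ge W_C(t)-(1-\Theta'(t))$.

For $t\notin\mathrm{NF}$, we use induction on $n$. Fix an admissible scheduler. Let $H$ be the event that it ever selects a step in the hole, and let $C'$ be the context at the first such moment. We claim that the conditional survival probability at this moment is at most $\langle\Theta,W_{C'}\rangle+d_n(t,\Theta)$.

- If the step has flag false, then no annotation remains in or above the hole. By Lemma 17, the survival probability is at most $1-w_{C'}$, and $1-w_{C'}\le W_{C'}(t')$ for every $t'$.
- Otherwise, $n\ge1$ and the step is $t\to\{p_1:t_1,\dots,p_k:t_k\}$. The survival probability is at most $\sum_jp_jW_{n-1}(C',t_j)$. Whenever $\Theta\Rightarrow\sum_jp_j\Theta_j$, the induction hypothesis bounds this by $\langle\Theta,W_{C'}\rangle+\sum_jp_jd_{n-1}(t_j,\Theta_j)$. Now take the infimum.

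Thus, the scheduler survives with probability at most
$$\Pr(\text{survival and not }H)+\mathbb E\bigl[1_H\langle\Theta,W_{C'}\rangle\bigr]+d_n(t,\Theta).$$
From any $C[t']$, one can copy its parallel steps until it selects a step in the hole, and then continue nearly optimally. Hence,
$$W_C(t')\ge\Pr(\text{survival and not }H)+\mathbb E[1_HW_{C'}(t')].$$
Averaging over $t'$ with weights $\Theta(t')$ yields (2). ∎

**Lemma 19 (Fresh Symbols).** *Let $\mathcal Q$ extend $\mathcal P$. Let $\psi$ map a set $X$ of variables injectively to $\mathcal Q$-normal forms that are variables or have roots outside $\Sigma$. On terms over $\Sigma$ and $X$, the map $t\mapsto t\psi$ is injective. It preserves and reflects matching by terms over $\Sigma$, normal forms, $\to$-steps, and $\preceq$.*

*Proof.* The term $t$ is recovered from $t\psi$ by applying $\psi^{-1}$ to the maximal subterms whose roots are not in $\Sigma$. A pattern over $\Sigma$ can only compare these subterms for equality, which $\psi$ preserves and reflects. They contain no redexes, and the added ADPs cannot apply anywhere else. So normal forms and steps correspond, and the losses agree. ∎

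*Proof of Thm. 8, "if".* In an extension, every normal instance of $s$ has the form $t\psi$, with $t$ a normal instance over $\Sigma$ and $\psi$ as in Lemma 19. So the criterion holds in the extension as well, and we work there.

We check the conditions of Lemma 16. As $\flat(\alpha)$ is kept and all new left-hand sides are instances of $\ell$, normal forms are unchanged and all r-steps remain available. So do all p-steps that do not use $\alpha$.

The $j$-th outcome of a p-step with $\alpha$ has the form $C[t]$ for a normal instance $t$ of $s$. By Lemma 18, $W_C(t)\le\langle\Theta,W_C\rangle$ for a convex combination $\Theta$ of $\mathcal T(t)$. Hence, $W_C(t)\le\langle\nu,W_C\rangle$ for some $\nu\in\mathcal T(t)$. The new ADP for this case applies at the same position. It has the same other outcomes, and it fills the hole of $C$ according to $\nu$. Lemmas 16 and 15 yield soundness. ∎

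### A.3 Simulation Is Necessary

We use the following standard consequence of separation in $\mathbb R^N$.

**Minimax.** If $\varphi_1,\dots,\varphi_N$ are bounded affine functions on a non-empty convex set $X$, then some convex combination $\varphi$ of them satisfies $\inf_X\varphi=\inf_X\max_i\varphi_i$.

The relation $\Rightarrow$ is closed under convex combinations, since scaled moves can be performed one after the other. For a bounded function $f$ on terms, let $\mathrm{opt}(f)(t)=\sup\{\langle\Theta',f\rangle\mid t\Rightarrow\Theta'\}$. By closure under convex combinations,
$$\langle\Theta,\mathrm{opt}(f)\rangle\le\sup\{\langle\Theta',f\rangle\mid\Theta\Rightarrow\Theta'\}.$$
Taking $\Theta=\Delta$ shows that $\mathrm{opt}(f)$ is *superharmonic*, i.e., $\mathrm{opt}(f)(t)\ge\langle\Delta,\mathrm{opt}(f)\rangle$ whenever $t\to\Delta$. As $\mathrm{opt}(f)\ge f$, the reverse inequality follows too:
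$$\langle\Theta,\mathrm{opt}(f)\rangle=\sup\{\langle\Theta',f\rangle\mid\Theta\Rightarrow\Theta'\}.\tag{3}$$

*Tests* $A$ and their value functions $\mathrm{val}_A$ are defined inductively. Here, $v$ is a ground normal form, $1_v$ is its indicator function, and the $q_i$ form a finite probability vector.

| Test $A$ | $\mathrm{val}_A$ |
|---|---|
| $0$ or $1$ | the constant $0$ or $1$ |
| $?v$ | $\mathrm{opt}(1_v)$ |
| $\bigoplus_iq_iA_i$ | $\sum_iq_i\mathrm{val}_{A_i}$ |
| $\Box_iA_i$ | $\mathrm{opt}(\max_i\mathrm{val}_{A_i})$ |

Each $\mathrm{val}_A$ is superharmonic with values in $[0,1]$. Let
$$K=\{a\cdot\mathrm{val}_A+b\mid A\text{ a test},\ a>0,\ b\in\mathbb R\}.$$
The set $K$ is convex. It also contains $\mathrm{opt}(\max_if_i)$ for $f_1,\dots,f_k\in K$. To see this, apply a common shift and positive scaling that turns every $f_i=a_i\mathrm{val}_{A_i}+b_i$ into the value of a $\bigoplus$-combination of $A_i$, $1$, and $0$. Such a map commutes with $\max$ and $\mathrm{opt}$.

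**Lemma 20 (Tests Bound the Loss).** *For every ground term $t$, every $n$, and every $\eta>0$, there is a finite non-empty set $F\subseteq K$ such that $f(t)\ge0$ for all $f\in F$ and, for all $\Theta$,*
$$d_n(t,\Theta)\le\eta+\max_{f\in F}\bigl(-\langle\Theta,f\rangle\bigr).$$
*In particular, if $t\not\preceq\Theta$, then $\mathrm{val}_A(t)>\langle\Theta,\mathrm{val}_A\rangle$ for some test $A$.*

*Proof.* For $t\in\mathrm{NF}$, take $F=\{\mathrm{val}_{?t}-1\}$ and use (3). For other $t$ and $n=0$, take $F=\{0\}$. For the step from $n$ to $n+1$, we construct a set for each step $t\to\{p_1:t_1,\dots,p_k:t_k\}$, and take the union of these sets with $\{0\}$.

Choose $F_j$ for $t_j$, $n$, and $\eta/2$. Let $B$ bound the absolute values of all functions in these sets. Fix $\Theta$, and let $D$ be the infimum in Def. 6 for this step. Let $X$ be the convex set of tuples $(\xi_1,\dots,\xi_k)$ of non-negative measures with $\Theta\Rightarrow\sum_j\xi_j$.

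Given such a tuple, let $m_j$ be the mass of $\xi_j$. Move the excess mass from the components with $m_j>p_j$ to the others. This gives distributions $\Theta_j$ with $\sum_jp_j\Theta_j=\sum_j\xi_j$ and $\|p_j\Theta_j-\xi_j\|_1=|m_j-p_j|$. For $f\in F_j$, we get
$$-p_j\langle\Theta_j,f\rangle\le-\langle\xi_j,f\rangle+B|m_j-p_j|=\max_{b=\pm B}\bigl(p_jb-\langle\xi_j,f+b\rangle\bigr).$$
Therefore,
$$D\le\frac\eta2+\inf_X\ \sum_j\ \max_{f\in F_j,\ b=\pm B}\bigl(p_jb-\langle\xi_j,f+b\rangle\bigr).$$
The sum is a maximum of finitely many affine functions on $X$. By minimax, there are $f_j\in\mathrm{conv}(F_j)$ and $b_j\in[-B,B]$ with
$$D\le\frac\eta2+\sum_jp_jb_j-\sup_X\sum_j\langle\xi_j,f_j+b_j\rangle .$$
For fixed $\sum_j\xi_j$, the last sum is maximized by assigning the mass of each term to an index that maximizes $f_j+b_j$ there. So (3) gives $D\le\eta/2-\langle\Theta,g\rangle$, where
$$g=\mathrm{opt}\bigl(\max_j(f_j+b_j)\bigr)-\sum_jp_jb_j\ \in K.$$
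The step from $t$ shows that $g(t)\ge\sum_jp_j(f_j(t_j)+b_j)-\sum_jp_jb_j\ge0$, for every choice of the parameters $(f_j,b_j)_j$.

These parameters range over a compact set that does not depend on $\Theta$, and $g$ depends continuously on them in the supremum norm. So finitely many of the functions $g$ approximate all of them within $\eta/2$. They form the required set.

For the last claim, choose $n$ and $\eta$ with $d_n(t,\Theta)>\eta$. Then $f(t)\ge0>\langle\Theta,f\rangle$ for some $f\in K$. ∎

**Lemma 21 (From Tests to ADPs).** *Let $t=s\sigma$ be a ground normal instance and $A$ a test. Suppose that $\mathrm{val}_A(t)>\vartheta\ge0$ and $\langle\nu,\mathrm{val}_A\rangle\le\vartheta$ for all $\nu\in\mathcal T(t)$. Then $\mathcal T$ is not universally sound.*

*Proof.* Let $\vec x$ list the variables of $s$. Choose $\beta$ with $\beta\vartheta<1<\beta\,\mathrm{val}_A(t)$, and an integer $N>\beta$. We use fresh symbols $\mathsf g,\mathsf f,\mathsf c,\mathsf{nil}$ and a fresh constant $[B]$ for each subtest $B$ of $A$. Let
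$$S=\{\tfrac\beta N:\mathsf c(\mathsf G(\vec x\sigma),\dots,\mathsf G(\vec x\sigma)),\ \ 1-\tfrac\beta N:\mathsf{nil}\},$$
where $\mathsf c$ has $N$ arguments. Extend $\flat(\mathcal P)$ by the following ADPs for the subtests of $A$. All have flag true, and annotations on symbols without rules are omitted.
$$\begin{aligned}
\mathsf g(\vec x)&\to\mathsf F(s,[A]^\#) & [\textstyle\bigoplus_iq_iB_i]&\to\{q_i:[B_i]^\#\}_i & [1]&\to S\\
\mathsf f(v,[?v])&\to S & [\Box_iB_i]&\to[B_i]^\#\quad\text{for each } i
\end{aligned}$$
A *call* is an occurrence of $\mathsf G(\vec x\sigma)$. It *succeeds* if its $\mathsf F$ or its test later makes a p-step with right-hand side $S$. A call succeeds at most once, and a success creates $\beta$ new calls in expectation.

*The extension is not iAST.* Every relation $t'\Rightarrow\Theta'$ is realized by a randomized scheduler in boundedly many steps. By induction on $B$, a scheduler can therefore succeed from $\mathsf F(t',[B]^\#)$ in boundedly many steps, with probability arbitrarily close to $\mathrm{val}_B(t')$. For $?v$ and $\Box$, it first realizes a nearly optimal $\Theta'$. It then applies the $\mathsf f$-rule if possible, or selects a best subtest, respectively.

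Use such a scheduler, with success probability above $1/\beta$, independently for all calls in breadth-first order. The calls form a Galton–Watson process with mean above 1, which is infinite with positive probability. Now apply Lemma 15.

*Applying $\mathcal T$ to the $\mathsf g$-ADP makes it iAST.* Fix any scheduler and condition on the history up to the selection of the step that rewrites a call. If the unannotated $\mathsf g$-ADP is used, then the call cannot succeed. Otherwise, it becomes $\mathsf F(t',[A]^\#)$ with $t'$ distributed according to some $\nu\in\mathcal T(t)$.

Let $z(B)$ be the constant value of the test obtained from $B$ by replacing every $?v$ by $0$. By induction, $z(B)\le\mathrm{val}_B(t')$ for all $t'$. Give $\mathsf F(t',[B]^\#)$ the potential $\mathrm{val}_B(t')$. If a step with flag false has removed the annotation of $\mathsf F$, use the potential $z(B)$ instead. This potential is a non-negative supermartingale under steps in either argument, and success requires potential 1. So the call succeeds with probability at most $\langle\nu,\mathrm{val}_A\rangle\le\vartheta$.

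Annotations are never copied through variables. Each annotation of the start term accounts for boundedly many p-steps and first-generation calls. Each call accounts for boundedly many p-steps of its own. The expected number of calls shrinks by at least the factor $\beta\vartheta<1$ per generation. So the expected number of p-steps is finite, and Lemma 15 applies. ∎

*Proof of Thm. 8, "only if".* Suppose that the criterion fails for $t$. By Lemma 19, we may replace the variables of $t$ by fresh constants. If $\mathcal T(t)=\emptyset$, then apply Lemma 21 with $A=1$ and $\vartheta=0$.

Otherwise, let $X$ be the convex hull of $\mathcal T(t)$, a compact polytope. By Lemma 20, the open sets $\{\Theta\in X\mid f(t)>\langle\Theta,f\rangle\}$ with $f\in K$ cover $X$. For a finite subcover $f_1,\dots,f_N$, we have
$$\min_{\Theta\in X}\max_i\bigl(f_i(t)-\langle\Theta,f_i\rangle\bigr)>0.$$
By minimax and convexity of $K$, a single test $A$ satisfies $\mathrm{val}_A(t)>\langle\nu,\mathrm{val}_A\rangle$ for all $\nu\in\mathcal T(t)$. Lemma 21 completes the proof. ∎

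### A.4 Consequences

*Proof of Cor. 9.* For $\mathcal R$ as in (1), let $\mathcal P_{\mathcal R}$ be the ADP problem with all flags true in which exactly the new defined symbols are annotated. Call a term *saturated* if only new defined symbols are annotated, and each such symbol at the root of a reducible subterm is annotated. Steps preserve saturation. On saturated terms, the p-steps are exactly the steps with added rules.

A run that uses only rules of $\mathcal U$ splits into at most one evaluation per position of its start term. Each begins with the first step at that position, and hence with a term in ANF. By Lemma 19, each corresponds to an innermost $\mathcal U$-evaluation over $\Sigma$ and is finite almost surely. Applying this from every time onwards shows that almost all infinite $\mathcal R$-runs use added rules infinitely often. So $\mathcal R$ is iAST iff $W_{\mathcal P_{\mathcal R}}$ vanishes on saturated terms.

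Assume (2), and let $\mathcal R$ not be iAST. The "if" proof of Thm. 8 for $s\mapsto s'$ gives a scheduler for the transformed problem that survives with positive probability from a saturated term. This scheduler uses the retained ADP $\flat(\alpha)$ only for r-steps. Its terms stay saturated, so it never uses $\flat(\alpha)$. Erasing annotations shows that $\mathcal R'$ is not iAST.

If (2) fails, then the extension built in the "only if" proof has the form $\mathcal P_{\mathcal R}$ for an $\mathcal R$ that is not iAST. Every step of $\mathcal P_{\mathcal R'}$ is a step of the transformed problem, which is iAST. So $\mathcal R'$ is iAST. ∎

*Proof of Thm. 10.* We omit the annotations of the $r_i$. By Thm. 8, we have to show $s\sigma\preceq\sum_iq_i\cdot r_i\theta\sigma$ for every normal instance $s\sigma$. Call the variables in Condition 2 *repeated*. A *filling* is obtained from $\ell$ by replacing each occurrence of a variable $x$ by some term reachable from $x\theta\sigma$.

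Suppose that a filling $u$ makes a $\to$-step at a non-variable position $\pi$ of $\ell$. All terms strictly below $\pi$ are normal forms. By determinacy, occurrences of the same variable below $\pi$ are filled equally, so $u|_\pi$ is an instance of $\ell|_\pi$. By Condition 1, the step is the root step with $\rho$. Similarly, no filling is a normal form, since it would then be an instance of $\ell$.

If $x\theta\sigma$ reaches no normal form for some repeated $x$, then neither does $s\sigma$. In this case, all its losses are 0.

Otherwise, let $v_x$ be the unique normal form of $x\theta\sigma$ for each repeated $x$. For a filling $u$, let $\gamma_u$ map each repeated $x$ to $v_x$, and every other variable to its content in $u$. Put $\Theta_u=\sum_iq_i\cdot r_i\gamma_u$. Evaluating the copies of the repeated variables gives $\sum_iq_i\cdot r_i\theta\sigma\Rightarrow\Theta_{s\sigma}$.

We apply Lemma 7 to all pairs $(u,\Theta_u)$ together with all pairs $(t,t)$. The latter clearly satisfy its conditions. For a step $u\to\{p_1:u_1,\dots,p_k:u_k\}$ of a filling, there are three cases.

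- The step is inside a repeated variable. Then $\Theta_{u_j}=\Theta_u$ for all $j$.
- The step is inside another variable $x$. If $x$ occurs in $r_i$, then it occurs once, and $r_i\gamma_u\to\sum_jp_j\cdot r_i\gamma_{u_j}$. If $r_i$ erases $x$, then $r_i\gamma_u=r_i\gamma_{u_j}$ for all $j$. Hence, $\Theta_u\Rightarrow\sum_jp_j\Theta_{u_j}$.
- The step is at the root. Then $u=\ell\gamma_u$ and its result is $\Theta_u$, so each outcome is matched by itself. ∎

*Proof of Cor. 11.* "If" follows from Thm. 8. For "only if", let $t\preceq\Theta=\sum_\nu\lambda_\nu\nu$. By Lemma 19, we may assume that $t$ is ground. The transformation $t\mapsto\Theta$ is universally sound, so Lemma 21 gives $\mathrm{val}_A(t)\le\langle\Theta,\mathrm{val}_A\rangle$ for every test $A$. Superharmonicity gives $\langle\nu,\mathrm{val}_A\rangle\le\mathrm{val}_A(t)$ for every $\nu$. So any $\nu$ with $\lambda_\nu>0$ attains equality for all tests, and $t\preceq\nu$ by Lemma 20. ∎

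*Proof of Thm. 12.* We use Lemma 16. The variant with $\flat(r_j)$ preserves the normal forms and the r-steps of $\alpha$. The $j$-th outcome of a p-step with $\alpha$ is $C[r_j\sigma]$, where $\ell\sigma\in\mathrm{ANF}$. Since the flag is false, no symbol above the hole is annotated. By Lemma 17, $W(C[u])$ is an affine function of $W(u)$.

If $r_j\sigma$ is a normal form, then $W(r_j\sigma)=0=W(\flat(r_j)\sigma)$, and we use the variant with $\flat(r_j)$.

Otherwise, (1) gives a step $r_j\sigma\hookrightarrow\Delta$ with $\langle\Delta,W\rangle=W(r_j\sigma)$. As $\sigma$ maps the variables of $\ell$ to normal forms, this step is at a non-variable position $\tau$ of $r_j$. Let $\ell'$ be the renamed left-hand side that it uses. Then $\sigma$ and the matcher of $\ell'$ together form an instance of an mgu $\delta$ of $\ell'$ and $\flat(r_j|_\tau)$. The terms $\ell\delta$ and $\ell'\delta$ are in ANF, because they have instances in ANF. So one of the new ADPs performs the $\alpha$-step with outcome $j$ replaced by $C[\Delta]$. By affinity, the expected value of $W$ is unchanged. ∎

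### A.5 Decidability

*Proof of Thm. 14(1).* By König's lemma, the terms reachable from $\mathcal T(s)$ form a finite acyclic graph. For distributions on this graph, $\Theta\Rightarrow\Theta'$ holds iff
$$\Theta'=\Theta+\sum_{t\to\Delta}c_{t\to\Delta}\,(\Delta-t)\quad\text{for some } c_{t\to\Delta}\ge0.$$
Indeed, such moves can be made in topological order, where $\Theta'(t)\ge0$ ensures that enough mass is available at $t$.

Unfold all steps and outcomes from $s$ into a finite tree, with an unknown distribution $\Theta_w$ for each node $w$. Impose the following linear constraints.

- The distribution at the root is a convex combination of $\mathcal T(s)$.
- For each step at $w$ with children $w_j$ and probabilities $p_j$, we have $\Theta_w\Rightarrow\sum_jp_j\Theta_{w_j}$.
- If $w$ carries a normal form $v$, then $\Theta_w\Rightarrow\Theta'_w$ for a distribution with $\Theta'_w(v)\ge1-\varepsilon$.

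Minimize $\varepsilon\ge0$. A solution with $\varepsilon=0$ gives the criterion of Thm. 8 by Lemma 7. Conversely, suppose that the criterion holds. Unfolding Def. 6 up to the height of the tree gives solutions with arbitrarily small $\varepsilon$, since the finitely many probabilities $p_j$ are positive. A feasible, bounded linear program attains its optimum, so the optimum is 0. ∎

*Proof of Thm. 14(2).* Consider a probabilistic automaton with rational stochastic matrices $P_a$, initial state $q_0$, and a set of accepting states. It is undecidable whether some word is accepted with probability above $1/2$ [11, 20]. By complementing the accepting states, it is undecidable whether every word is accepted with probability at least $1/2$.

For all letters $a$, states $q$, and phases $i\in\{0,1\}$, take the following rules, omitting outcomes of probability 0:
$$\mathsf s_i\to\{\tfrac12:\mathsf o_{a,i},\ \tfrac12:\mathsf s_{1-i}\}\qquad \mathsf s_i\to\{\tfrac12:\mathsf{yes},\ \tfrac12:\mathsf{no}\}\qquad \mathsf s_i\to\mathsf{end}$$
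$$\mathsf t_{q,i}\to\{\tfrac12:\mathsf o_{a,i}\}\cup\{\tfrac12P_a(q,q'):\mathsf t_{q',1-i}\}_{q'}\qquad \mathsf t_{q,i}\to\mathsf{no}\qquad \mathsf t_{q,i}\to\mathsf{end}$$
For accepting $q$, add $\mathsf t_{q,i}\to\mathsf{yes}$. By Thm. 8, it suffices to show that $\mathsf s_0\preceq\mathsf t_{q_0,0}$ iff every word is accepted with probability at least $1/2$.

For a word $w$, let $i(w)=|w|\bmod2$. Let $\Theta_w$ give $\mathsf t_{q,i(w)}$ the probability that the automaton is in state $q$ after reading $w$. If all acceptance probabilities are at least $1/2$, then the pairs $(\mathsf s_{i(w)},\Theta_w)$, together with all pairs $(t,t)$, satisfy Lemma 7.

Conversely, let $\mathsf s_0\preceq\mathsf t_{q_0,0}$. Call $(n,w)$ *good* if there are distributions $\Theta^k$ converging to $\Theta_w$ such that $d_n(\mathsf s_{i(w)},\Theta^k)$ tends to 0. For the empty word, this holds for every $n$. We show that if $n\ge1$ and $(n+1,w)$ is good, then so is $(n,wa)$.

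Let $i=i(w)$. There are moves $\Theta^k\Rightarrow\frac12\Lambda^k+\frac12\Xi^k$ such that both $d_n(\mathsf o_{a,i},\Lambda^k)$ and $d_n(\mathsf s_{1-i},\Xi^k)$ tend to 0. Since the phases alternate, no other term reaches $\mathsf o_{a,i}$ with probability above $2/3$. So $\Lambda^k$ converges to $\mathsf o_{a,i}$. As $n\ge1$, the last two $\mathsf s$-rules force the mass of $\Xi^k$ on normal forms to tend to 0.

Every rule sends at least half of the mass it rewrites to normal forms, and only the $a$-rules of phase $i$ produce $\mathsf o_{a,i}$. Hence, the total mass rewritten by these rules tends to 1, and that rewritten by all other rules tends to 0. The $a$-rules of phase $i$ return no mass to non-normal terms of phase $i$. So in the limit, the mass of $\Theta_w$ is rewritten exactly once, by these rules. Thus, $\Xi^k$ converges to $\Theta_{wa}$, and $(n,wa)$ is good.

It follows that $(1,w)$ is good for every $w$. By the second $\mathsf s$-rule, distributions converging to $\Theta_w$ can be moved to distributions converging to $\{\frac12:\mathsf{yes},\frac12:\mathsf{no}\}$. The mass rewritten by letter rules in these moves tends to 0, since such rules produce other normal forms. So $\Theta_w$ has mass at least $1/2$ on accepting states. ∎
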